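\documentclass{amsart}
\usepackage{a4wide,amssymb}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\osc}{\operatorname{osc}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title[Where a finite consensus-based swarm can stop]{The Heaviside switch in consensus-based optimization and where a finite swarm can stop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The original consensus-based optimization (CBO) model switches off the drift of agents that are better than the weighted average. This switch is usually smoothed or discarded. We show that it decides where a finite swarm can come to rest. With a Lipschitz switch and small noise, the swarm converges to the minimizer with probability zero. With the sharp switch in dimension $d\ge2$, a large but fixed number $N$ of agents almost surely never agrees on a noncritical point, however weak the noise. For small noise all agents then converge exponentially to the exact minimizer, with $N$ and the weight parameter held fixed. This holds almost surely for smooth strongly convex objectives, and with probability $1-O(1/N)$ for nonconvex objectives with a nondegenerate global minimizer.
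\end{abstract}

\keywords{Consensus-based optimization; premature convergence; interacting particles; Lyapunov exponent}
\subjclass[2020]{60H10, 37H15, 90C26, 90C56}
\maketitle

\section{Introduction}

Swarm methods search for the minimum of a function with a population of agents that use only function values. Their characteristic failure is premature convergence: the agents agree on a point, their random exploration dies out, and the point need not even be a local minimizer.

Consensus-based optimization (CBO) was introduced by Pinnau, Totzeck, Tse and Martin \cite{PTTM} as a swarm method that is open to analysis. Each of $N$ agents drifts towards an average $v$, formed with the weights $e^{-\alpha f}$, and diffuses in proportion to its distance from $v$. In that model the drift carries a factor $H(f(X^i)-f(v))$, where $H$ is a smoothed Heaviside function. The factor is present in the experiments of \cite{PTTM}, but the convergence proofs there set $H\equiv1$, and most later work does the same.

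The theory has since grown considerably. Convergence of the mean-field model was proved for well-prepared data in \cite{CCTT} and for general data in \cite{FKR}. Error bounds for finitely many agents are given in \cite{FKR,BRV}, and in \cite{HJK,HHK} for related schemes. Exponential formation of consensus at fixed $N$ is studied in \cite{GHN}, with no claim on its location. Long-time guarantees have been obtained by adding noise that does not vanish \cite{BDP,HKS,FHKM}. A switch that is bounded away from zero is allowed in \cite{Malo}, where the estimate retains a residual bias. In these error bounds the guaranteed accuracy is limited once the parameters are fixed, and it is improved by increasing $\alpha$, usually together with $N$. For two noiseless agents on the line the bias is known to be real \cite{CK}. Exact convergence at a fixed weight is known for the different dynamics of \cite{CHSV}, in the mean-field limit, for special objectives and at an algebraic rate.

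We ask at which points the finite system of \cite{PTTM} can stop, and whether the switch affects the answer. We prove three things.
\begin{enumerate}
\item[(i)] With a Lipschitz switch and small noise, the swarm converges to the minimizer with probability zero, for all $N$ and $\alpha$ (Theorem~\ref{thm:smooth}). This covers both $H\equiv1$ and the switch used in \cite{PTTM}.
\item[(ii)] With the sharp switch, $d\ge2$ and $N\ge N_0$, the swarm almost surely does not stop at a noncritical point (Theorem~\ref{thm:slope}). The number $N_0$ depends only on the dimension and on the ratio of drift to noise.
\item[(iii)] If in addition the noise is small, the agents converge exponentially to the exact minimizer, with $N$ and $\alpha$ fixed. This holds almost surely in the strongly convex case, for every $\alpha\ge0$ and every start that is not a consensus (Theorem~\ref{thm:convex}). In the nonconvex case it holds with probability $1-O(1/N)$ for large $\alpha$ (Theorem~\ref{thm:global}).
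\end{enumerate}

To our knowledge, (iii) is the first result in which the particle system of \cite{PTTM} attains zero error with all parameters finite. It cannot be read off from a mean-field approximation, whose error at fixed $N$ does not vanish. It also fails for two agents (Remark~\ref{rem:two}). The main step is to show that a large finite swarm on a linear slope has a positive Lyapunov exponent.

Some of our tools are borrowed. Testing a method for divergence on linear functions is standard for evolution strategies \cite{Hansen}. So is a potential that combines the logarithmic error with a penalty for a small step size \cite{AAG}. The initial phase in Theorem~\ref{thm:global} follows the bump-function argument and the quantitative Laplace principle of \cite{FKR}.

Section~\ref{sec:model} sets up the model and treats regularized switches. Section~\ref{sec:slope} studies the swarm on a slope, Section~\ref{sec:conv} proves exact convergence, and Section~\ref{sec:end} lists what remains open.

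\section{The CBO Algorithm with a Switch}\label{sec:model}

\subsection{The particle system}
Let $f\colon\rr^d\to\rr$ be locally Lipschitz and $H\colon\rr\to[0,1]$ be Borel. Let $\lambda,\sigma>0$, $\alpha\ge0$ and $N\ge2$. We write $\av{a^i}=N^{-1}\sum_i a^i$. The agents solve
\begin{subequations}\label{eq:cbo}
\begin{gather}
dX^i_t=-\lambda h^i_t\,(X^i_t-v_t)\,dt+\sqrt2\,\sigma|X^i_t-v_t|\,dW^i_t,\label{eq:sde}\\
h^i=H\big(f(X^i)-f(v)\big),\qquad v=\frac{\av{\omega^iX^i}}{\av{\omega^i}},\qquad \omega^i=e^{-\alpha f(X^i)},\label{eq:v}
\end{gather}
\end{subequations}
with independent $d$-dimensional Brownian motions $W^i$. The generator is denoted by $\Lc$. The \emph{sharp switch} is $H=\one_{(0,\infty)}$. The simulations in \cite{PTTM} use its regularization $H^\epsilon=\frac12+\frac12\operatorname{erf}(\cdot/\epsilon)$.

The center and the spread of the swarm are described by
\[
m=\av{X^i},\qquad Y^i=X^i-m,\qquad u=\av{|Y^i|},\qquad S=\av{|Y^i|^2}^{1/2}.
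\]
Note that $u\le S\le\sqrt N u$. A configuration with $u=0$ is a (uniform) \emph{consensus}, and it is stationary.

\begin{lemma}\label{lem:basic}
System \eqref{eq:cbo} has a global weak solution, which is unique in law and strong Markov. If $u_0>0$, then $u_t>0$ for all $t$, and
\begin{equation}\label{eq:logu}
\E\sup_{t\le T}\big|\log(u_t/u_0)\big|^2\le C(d,\lambda,\sigma,N,T).
\end{equation}
\end{lemma}

\begin{proof}
The point $v$ lies in the convex hull of the agents and depends on them in a locally Lipschitz way. Hence the system without drift is well posed. The drift of each agent is its diffusion coefficient times a Borel function bounded by $\lambda/(\sqrt2\sigma)$, so Girsanov's theorem gives the first claim. Since $|X^i-v|\le2\sqrt N S$, It\^o's formula shows that $\log S$ has bounded drift and diffusion coefficients. This gives the second claim.
\end{proof}

The proof of \eqref{eq:logu} applies to any solution of \eqref{eq:sde} with $h^i\in[0,1]$ and $|X^i-v|\le2\sqrt NS$. By Chebyshev's inequality there is a constant $c_N>0$ such that
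\begin{equation}\label{eq:stay}
\Pb\big(u_t\ge c_Nu_0\text{ for all }t\le1\big)\ge3/4.
\end{equation}

\subsection{The regularized case}
A nearly collapsed swarm sees a Lipschitz switch as a constant. Its center then moves like a martingale, which cannot aim at a prescribed point.

\begin{theorem}\label{thm:smooth}
Let $H$ be Lipschitz near $0$, with $\lambda H(0)>(d+2)\sigma^2$, and let $u_0>0$. Then, for every $z\in\rr^d$,
\[
\Pb\big(X^i_t\to z\text{ for all }i\big)=0.
\]
\end{theorem}

\begin{proof}
Constants in this proof may depend on all parameters. Let $B$ be a small ball around $z$, and let $\vartheta$ be the first time at which an agent leaves $B$. Before $\vartheta$ we have $h^i=H(0)+O(S)$ and $v=m+O(S^2)$, so that
\[
dX^i=\big(-\lambda H(0)Y^i+O(S^2)\big)dt+\sqrt2\sigma\big(|Y^i|+O(S^2)\big)dW^i.
\]
Thus $\Lc S^2\le(2d\sigma^2-2\lambda H(0))S^2+O(S^3)$, and the quadratic variation of $S^2$ grows at rate at most $8\sigma^2S^4+O(S^5)$. If $B$ is small enough, it follows that $\Lc S^4\le-cS^4$. By Minkowski's inequality, $I=\int_0^\vartheta S^2dt$ satisfies $\E I^2\le CS_0^4$.

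Write $m_{t\wedge\vartheta}=m_0+D_t+M_t$, with drift part $D$ and martingale part $M$. Then $|D_t|\le CI$, and the total quadratic variation of $M$ lies between $cI$ and $CI$. In particular $\E|M_\infty|^4\le CS_0^4$.

Let $\pi(x)$ be the probability, starting from $x$, that $\vartheta=\infty$ and all agents converge to $z$. Suppose that the theorem fails. By the Markov property and L\'evy's zero--one law, there are configurations $x_n\to(z,\dots,z)$ with $S(x_n)>0$ and $\pi(x_n)\to1$. Along this sequence, \eqref{eq:stay} gives $\E I\ge cS_0^2$ for large $n$. So the centered vectors $M_\infty/S_0$ are bounded in $L^4$, and their variance is bounded below. On the other hand, $D_\infty/S_0\to0$ in $L^1$, and therefore $M_\infty/S_0-(z-m_0)/S_0\to0$ in probability. By the $L^4$ bound this convergence holds in $L^2$, so the variance tends to zero. This is a contradiction.
\end{proof}

From now on, $H=\one_{(0,\infty)}$ and $d\ge2$. An agent with $h^i=1$ is called \emph{active}.

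\section{The Swarm on a Slope}\label{sec:slope}

The sharp switch remains visible at every scale. Near a noncritical point, agents on the downhill side of $v$ feel no drift. We show that their rare long excursions make the first moment $u$ grow, provided there are enough agents to realize them. Throughout this section, $c$ and $C$ are positive constants that depend only on $d,\lambda,\sigma$, and $C_T$ may also depend on $T$. \emph{None of them depends on $N$.}

\begin{definition}
Let $\eta\in(0,1]$. A \emph{slope system} is a solution of \eqref{eq:sde}, with deterministic initial data and progressively measurable $v$ and $h^i\in[0,1]$, such that for some fixed unit vector $\nu$ and all times
\begin{gather}
|v-m|\le\eta u,\label{eq:S1}\\
h^i=1\ \text{ if }\ \nu\cdot(X^i-v)>\eta|X^i-v|,\qquad h^i=0\ \text{ if }\ \nu\cdot(X^i-v)<-\eta|X^i-v|.\label{eq:S2}
\end{gather}
\end{definition}

An example is \eqref{eq:cbo} with $f(x)=\nu\cdot x$ and $\alpha=0$. The class is invariant under translations and dilations. We call a slope system \emph{normalized} if $m_0=0$ and $u_0=1$, and we write $x^i=X^i_0$. Then $\av{|x^i|}=1$, although a few agents may be at a distance of order $N$.

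\subsection{The role of the first moment}
Measuring the spread by $u$ gives estimates that are uniform in $N$.

\begin{lemma}\label{lem:mom}
For a normalized slope system, $T\ge1$ and every stopping time $\tau\le T$,
\begin{equation}\label{eq:mom}
\Big\|\sup_{t\le T}|X^i_t|\Big\|_{L^4}\le C_T(1+|x^i|),\qquad \big\|(\log u_\tau)_-\big\|_{L^2}\le CT.
\end{equation}
\end{lemma}

\begin{proof}
Let $a_i(t)=\|\sup_{s\le t}|X^i_s|\|_{L^4}$ and $\bar a=\av{a_i}$. By \eqref{eq:S1} we have $|v|\le3\av{|X^i|}$. The Burkholder--Davis--Gundy and Minkowski inequalities give
\[
a_i(t)^2\le2|x^i|^2+C_T\int_0^t(a_i^2+\bar a^2)\,ds.
\]
By Gronwall's lemma, $a_i(t)\le C_T|x^i|+C_T(\int_0^t\bar a^2ds)^{1/2}$. Averaging over $i$ and applying Gronwall's lemma again yields $\bar a\le C_T$, and hence the first bound.

For $b>0$, the function $u^b=\av{(|Y^i|^2+b^2)^{1/2}}\ge u$ is smooth and convex, and its gradient in each agent is at most $2/N$. Moreover $\av{|X^i-v|}\le2u$. So the drift of $u^b$ is at least $-4\lambda u^b$, and its quadratic variation grows at rate at most
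\[
8\sigma^2N^{-2}\sum\nolimits_i|X^i-v|^2\le32\sigma^2(u^b)^2.
\]
Hence $\log u^b_\tau\ge-CT+M_\tau$ with $\E M_\tau^2\le CT$. Let $b\to0$.
\end{proof}

Initially all of $u$ may be carried by a few outliers. The next lemma shows that they pass it on to the bulk: they move the center, and the moving center disperses the other agents.

\begin{lemma}\label{lem:seed}
There are $\eta_0,c_1>0$, depending only on $d,\lambda,\sigma$, such that every normalized slope system with $\eta\le\eta_0$ satisfies
\[
\Pb\big(|X^i_1-X^j_1|\ge c_1\big)\ge c_1\qquad\text{whenever } i\ne j\text{ and }|x^i|,|x^j|\le4.
\]
\end{lemma}

\begin{proof}
Let $t\le1$. Lemma~\ref{lem:mom} gives $\|X^i_t-x^i\|_{L^2}\le C\sqrt t(1+|x^i|)$, $\|m_t\|_{L^2}\le C\sqrt t$ and $\|u_t\|_{L^2}\le C$. Since $\big||X^i-v|-|x^i|\big|\le|X^i-x^i|+|m|+\eta u$, we obtain for every $i$
\[
X^i_t=x^i+\sqrt2\sigma|x^i|W^i_t+R^i_t,\qquad\|R^i_t\|_{L^2}\le C(t+\eta)(1+|x^i|).
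\]
A centered Gaussian variable $Z$ satisfies $\E|b+Z|\ge\E|Z|$ for all $b\in\rr$. Therefore
\[
\E\av{|\nu\cdot Y^i_t|}\ge\frac1{2N^2}\sum_{i\ne j}\E|\nu\cdot(X^i_t-X^j_t)|\ge c\sqrt t-C(t+\eta).
\]
By \eqref{eq:S2} we have $h^i\,\nu\cdot(X^i-v)\ge(\nu\cdot(X^i-v))_+-\eta|X^i-v|$. Using \eqref{eq:S1} and $\av{Y^i}=0$, we find
\[
\frac d{dt}\E[\nu\cdot m_t]\le-\frac\lambda2\,\E\av{|\nu\cdot Y^i_t|}+C\eta\le-c\sqrt t+C(t+\eta).
\]
For small $\eta$, the right-hand side is below a fixed negative constant on a fixed interval $[t_0,2t_0]\subset[0,1]$. Consequently $\int_0^1|\E m_t-z|\,dt\ge c$ for every $z\in\rr^d$.

Set $I_i=\E\int_0^1|X^i-v|^2dt$. By \eqref{eq:sde}, $\E|X^i_t-x^i|\le C\sqrt{I_i}$. Taking $z=x^i$ gives
\[
c\le\int_0^1\E\big(|m-v|+|v-X^i|+|X^i-x^i|\big)dt\le C\eta+C\sqrt{I_i}.
\]
So $I_i\ge c$ for all $i$ if $\eta_0$ is small.

Finally, let $Z=X^i-X^j$ and $Q^2=|X^i-v|^2+|X^j-v|^2$. Then
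\[
\frac d{dt}\E|Z|^2\ge2d\sigma^2\E Q^2-2\sqrt2\lambda\,\E[|Z|Q]\ge d\sigma^2\E Q^2-C\,\E|Z|^2,
\]
whence $\E|Z_1|^2\ge c$. If $|x^i|,|x^j|\le4$, then $\E|Z_1|^4\le C$ by Lemma~\ref{lem:mom}. The Paley--Zygmund inequality completes the proof.
\end{proof}

\subsection{A growing test function}
For given $v$ and $h$, let $\Lc_x=\sigma^2|x-v|^2\Delta_x-\lambda h\,(x-v)\cdot\nabla_x$. Define $\Lc_{x'}$ likewise, with the same $v$ and a second value $h'$. Put $k=\max\{4,16\lambda/\sigma^2\}$.

\begin{lemma}\label{lem:test}
Let $\eta\le1/(2k)$. There are $\beta>0$, $q\ge2$ and a Lipschitz function $\Psi\in C^2(\rr^d\times\rr^d)$ with
\[
c\min\{|x-x'|,1\}^q\le\Psi(x,x')\le C(1+|x|+|x'|),\qquad(\Lc_x+\Lc_{x'})\Psi\ge\beta\Psi.
\]
The last inequality holds for all $|v|\le1$ and all $h,h'\in[0,1]$ such that $(x,h)$ and $(x',h')$ obey \eqref{eq:S2}. The numbers $\beta$, $q$ and the Lipschitz constant depend only on $d,\lambda,\sigma$.
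\end{lemma}

\begin{proof}
We begin with a single agent. Let
\[
\varphi(x)=|x|\,G(\xi),\qquad\xi=-\nu\cdot x/|x|,\qquad G(\xi)=\log(1+e^{k\xi}).
\]
Then $c|x|\le\varphi\le C|x|$, $x\cdot\nabla\varphi=\varphi$, and
\[
|x|\Delta\varphi=(1-\xi^2)G''+(d-1)(G-\xi G').
\]
The first term is nonnegative. The second is strictly positive, because $d\ge2$ and $G>\max\{0,k\xi\}\ge\xi G'$.

For $\xi\le1/k$, the bounds $G\le e^{k\xi}$ and $1+e^{k\xi}\le4$ give $G'\ge kG/4$ and $G''\ge k^2G/16$. Using the second term for $\xi\le-\frac12$ and the first for $-\frac12\le\xi\le1/k$, we get $|x|\Delta\varphi\ge kG/8$. Thus $\sigma^2|x|^2\Delta\varphi\ge2\lambda\varphi$ for $\xi\le1/k$. By compactness of $[-1,1]$ there is $\beta>0$ with
\[
\sigma^2|x|^2\Delta\varphi-\lambda\one_{\{\xi\le1/k\}}\varphi\ge3\beta\varphi\qquad\text{for all }x\neq0.
\]
Let $|v|\le1$. If $|x|>2k+1$ and $\xi>1/k$, then $\nu\cdot(x-v)<-\eta|x-v|$, so $h=0$. Since $|\nabla\varphi|\le C$ and $0\le\Delta\varphi\le C/|x|$, it follows that $\Lc_x\varphi\ge3\beta\varphi-C\ge2\beta\varphi$ on $\{\varphi\ge a\}$, for a large constant $a$.

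Choose a convex $C^2$ function $\Theta$ that vanishes on $[0,a]$ and has slope one on $[a+1,\infty)$, and put $\Phi=\Theta(\varphi)$. Convexity gives
\[
\Lc_x\Phi\ge2\beta\,\Theta'(\varphi)\varphi\ge2\beta\Phi
\]
everywhere. Fix $K\ge1$ such that $\Phi(x)+\Phi(x')\ge c(1+|x|+|x'|)$ whenever $|x-x'|\ge K$.

The function $\Phi$ vanishes near the origin, so we add a term that measures the distance between two agents. Let $y=x-x'$ and $Q^2=|x-v|^2+|x'-v|^2\ge|y|^2/2$. Take an even $q$ with $\sigma^2q^2-2\lambda q\ge2\beta$. Let $\chi$ be a radial, convex and Lipschitz $C^2$ function with $\chi(y)=|y|^q$ for $|y|\le K$. For $|y|\le K$ we have
\[
(\Lc_x+\Lc_{x'})\chi\ge(\sigma^2q^2-2\lambda q)\,Q^2|y|^{q-2}\ge\beta\chi.
\]
For $|y|\ge K$, convexity and the Lipschitz bound give
\[
(\Lc_x+\Lc_{x'})\chi-\beta\chi\ge-C(1+|x|+|x'|).
\]
Hence $\Psi=\Phi(x)+\Phi(x')+b\chi(x-x')$ has the required properties if $b>0$ is small.
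\end{proof}

\subsection{Growth of the spread}
We now fix $\eta=\min\{\eta_0,1/(2k)\}$.

\begin{proposition}\label{prop:growth}
There are $T$ and $N_0$, depending only on $d,\lambda,\sigma$, with the following property. For each $N\ge N_0$ there is a stopping time $\tau\in[1,T]$, given by a fixed Borel functional of the path of $X$, such that every slope system with $u_0>0$ satisfies
\[
\E\log(u_\tau/u_0)\ge2.
\]
\end{proposition}

\begin{proof}
We may assume that the system is normalized and that $N\ge8$. At least $3N/4$ agents have $|x^i|\le4$. From these we select, in the order of their indices, $n=\lfloor N/4\rfloor$ disjoint pairs. Let $A$ be the event that at least $c_1n/2$ of these pairs satisfy $|X^i_1-X^j_1|\ge c_1$. By Lemma~\ref{lem:seed}, $\Pb(A)\ge c_1/2$.

Let $\Lambda\ge1$, and let $T$ be large with $T^3\ge2\Lambda$. Define
\[
\tau=1\ \text{ on }A^c,\qquad\tau=T\wedge\inf\{t\ge1:u_t\ge\Lambda\}\ \text{ on }A.
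\]
We estimate the probability of the failure event $F=A\cap\{u_\tau<\Lambda\}$, on which $\tau=T$.

On $[1,\tau)$ we have $\av{|X^i-v|}\le2\Lambda$. There the drift of $m$ is at most $C\Lambda$, and its quadratic variation grows at rate at most $C\Lambda^2$. Hence $\E\sup_{1\le t\le\tau}|m_t|^2\le C\Lambda^2T^2$. The event $F'=\{\sup_{1\le t\le\tau}|m_t|\ge T^3/2\}$ thus has probability at most $C\Lambda^2T^{-4}$.

Let $\tau'=\tau\wedge\inf\{t\ge1:|m_t|\ge T^3/2\}$. On $[1,\tau')$ we have $|v|\le T^3$, so Lemma~\ref{lem:test} applies to the process $X/T^3$. Summing over the selected pairs, set
\[
\Gamma_t=\frac1n\sum_{(i,j)}\Psi\big(X^i_t/T^3,X^j_t/T^3\big).
\]
It\^o's formula gives
\[
e^{-\beta(\tau'-1)}\Gamma_{\tau'}\ge\Gamma_1+M,
\]
where $M$ is a stochastic integral over $[1,\tau']$. The pairs are disjoint, $\Psi$ is Lipschitz, and the selected agents satisfy $\E|X^i_t-v_t|^2\le C_T$ by Lemma~\ref{lem:mom}. Therefore $\E M^2\le C_T/N$.

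On $F\setminus F'$ we have $\tau'=T$ and $\Gamma_1\ge cT^{-3q}$. We also have $\av{|X^i_T|}\le|m_T|+u_T\le T^3$ there, and so $\Gamma_T\le C$. For large $T$ this forces
\[
M\le Ce^{-\beta(T-1)}-cT^{-3q}\le-\tfrac c2T^{-3q}.
\]
Chebyshev's inequality now yields $\Pb(F)\le C\Lambda^2T^{-4}+C_T/N$.

We split the expectation over $A\setminus F$, $A^c$ and $F$, and use the second bound in \eqref{eq:mom} on the last two events:
\[
\E\log u_\tau\ge\big(c_1/2-\Pb(F)\big)\log\Lambda-C-CT\,\Pb(F)^{1/2}.
\]
Choose first $\Lambda$, then $T$, and then $N_0$ large. The right-hand side then exceeds $2$.
\end{proof}

In the rest of the paper $N\ge N_0$, and $T$, $\tau$ are as in Proposition~\ref{prop:growth}. We return to \eqref{eq:cbo}.

\begin{lemma}\label{lem:tight}
There is $R=R(d,\lambda,\sigma,N)$ with the following property. Call a configuration with $u>0$ \emph{tight} if $f$ is $C^1$ on the closed ball $B$ with center $m$ and radius $Ru$, if $\nabla f(m)\ne0$, and if
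\[
\sup\nolimits_B|\nabla f-\nabla f(m)|\le\eta|\nabla f(m)|,\qquad\alpha\osc_Bf\le\eta/2.
\]
Then the solution of \eqref{eq:cbo} with a tight initial configuration satisfies $\E\log(u_\tau/u_0)\ge1$.
\end{lemma}

\begin{proof}
Take $R>N$, so that all agents start inside $B$. Let $\vartheta$ be the first time at which an agent leaves $B$, and let $\nu=\nabla f(m_0)/|\nabla f(m_0)|$. Before $\vartheta$, condition \eqref{eq:S2} follows by integrating $\nabla f$ from $v$ to $X^i$. Condition \eqref{eq:S1} follows from
\[
v-m=\av{(\omega^i/\av{\omega^j}-1)Y^i},\qquad|\omega^i/\av{\omega^j}-1|\le e^{\eta/2}-1\le\eta.
\]
On an enlarged probability space, continue the process after $\vartheta$ by the dynamics with objective $\nu\cdot x$ and $\alpha=0$. This defines a slope system. By Lemma~\ref{lem:mom} and a union bound, $\Pb(\vartheta\le T)\le2NC_T/R$.

The two processes give the same value of $u_\tau$ on $\{\vartheta>T\}$, and both satisfy \eqref{eq:logu}. By the Cauchy--Schwarz inequality, their values of $\E\log(u_\tau/u_0)$ differ by at most $1$ if $R$ is large.
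\end{proof}

\begin{theorem}\label{thm:slope}
Let $d\ge2$, $\lambda,\sigma>0$ and $N\ge N_0$. For every $f\in C^1(\rr^d)$, every $\alpha\ge0$ and every initial configuration with $u_0>0$, the system with the sharp switch satisfies
\[
\Pb\big(\text{all agents converge to a common point }z\text{ with }\nabla f(z)\ne0\big)=0.
\]
\end{theorem}

\begin{proof}
Put $\tau_0=0$. If $X_{\tau_n}$ is tight, obtain $\tau_{n+1}$ by applying the rule $\tau$ from time $\tau_n$. Otherwise set $\tau_{n+1}=\tau_n+1$. By \eqref{eq:logu}, the increments of $\log u_{\tau_n}$ have bounded second moments. So the strong law for martingale differences applies to these increments minus their conditional means.

On the event in question, $X_{\tau_n}$ is tight for all large $n$. Lemma~\ref{lem:tight} then gives $\liminf n^{-1}\log u_{\tau_n}\ge1$ almost surely on this event. This is incompatible with $u_t\to0$.
\end{proof}

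\begin{remark}
No smallness of $\sigma$ was needed. By a change of time scale, $N_0$ can be taken to depend only on $d$ and $\lambda/\sigma^2$. For linear nonconstant $f$ and $\alpha=0$, every configuration with $u>0$ is tight. In that case the spread grows exponentially, at a rate that is bounded below uniformly in $N\ge N_0$.
\end{remark}

\section{Convergence to the Global Minimizer}\label{sec:conv}

Let $0<\mu\le L$ satisfy
\begin{equation}\label{eq:noise}
\lambda\mu>2(d+2)\sigma^2L.
\end{equation}
This implies the noise condition of Theorem~\ref{thm:smooth} for $H^\epsilon$ and for $H\equiv1$. We normalize the minimizer and the minimum to $x_*=0$ and $f(0)=0$.

To treat convex and nonconvex objectives together, suppose that there are $g\in C^2(\rr^d)$ and $\delta\in(0,\infty]$ with
\begin{equation}\label{eq:g}
\mu I\le\nabla^2g\le LI,\qquad\min g=g(0)=0,\qquad f=g\ \text{on }\{g<\delta\},\qquad f\ge\delta\ \text{on }\{g\ge\delta\}.
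\end{equation}
We measure the error by $\Ec=\av{g(X^i)}$, which lies between $\frac\mu2\av{|X^i|^2}$ and $\frac L2\av{|X^i|^2}$.

\subsection{The convex basin}
The switch removes part of the drift, but enough remains to make $\Ec$ a supermartingale.

\begin{lemma}\label{lem:lyap}
Let $\alpha\ge0$ and $\kappa=\lambda\mu/2-d\sigma^2L>0$. At every configuration with $\Ec<\delta/4$ we have $g(v)<\delta$ and
\begin{equation}\label{eq:lyap}
\Lc\Ec\le-\kappa\av{|X^i-v|^2}\le-\kappa u^2.
\end{equation}
\end{lemma}

\begin{proof}
Write $g^i=g(X^i)$. If $\delta<\infty$, at least half of the agents have $g^i<\delta/2$, so $\av{\omega^i}\ge\frac12e^{-\alpha\delta/2}$. The agents with $g^i\ge\delta/2$ have $\omega^i\le e^{-\alpha\delta/2}$. By Jensen's inequality,
\[
g(v)\le\av{\omega^ig^i}/\av{\omega^i}\le\delta/2+2\Ec<\delta.
\]
Hence $f(v)=g(v)$, and agent $i$ is active exactly when $g^i>g(v)$.

Put $\bar\omega=e^{-\alpha g(v)}$. Active agents have $\omega^i\le\bar\omega$, and inactive agents have $\omega^i\ge\bar\omega$. Strong convexity and the identity $\av{\omega^i(X^i-v)}=0$ give
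\[
\bar\omega\av{h^i(g^i-g(v))}\ge\av{\omega^i(g^i-g(v))}\ge\frac\mu2\av{\omega^i|X^i-v|^2}\ge\frac\mu2\,\bar\omega\av{(1-h^i)|X^i-v|^2}.
\]
Strong convexity also gives
\begin{equation}\label{eq:sc}
\nabla g(X^i)\cdot(X^i-v)\ge g^i-g(v)+\frac\mu2|X^i-v|^2.
\end{equation}
Together these yield $\av{h^i\nabla g(X^i)\cdot(X^i-v)}\ge\frac\mu2\av{|X^i-v|^2}$. The diffusion contributes at most $d\sigma^2L\av{|X^i-v|^2}$ to $\Lc\Ec$.
\end{proof}

Inequality \eqref{eq:lyap} forces progress when the swarm is wide. When the swarm is narrow, Lemma~\ref{lem:tight} widens it.

\begin{proposition}\label{prop:local}
Let $u_0>0$, let $\delta_1\le\delta/4$ be positive and finite, and let $\zeta=\inf\{t:\Ec_t\ge\delta_1\}$. Almost surely on $\{\zeta=\infty\}$,
\[
\limsup_{t\to\infty}t^{-1}\log\Ec_t\le-2\gamma.
\]
Here $\gamma>0$ depends only on $d,\lambda,\sigma,\mu,L,N$ and an upper bound for $\alpha\delta_1$.
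\end{proposition}

\begin{proof}
Constants now depend on the same quantities as $\gamma$. As in Lemma~\ref{lem:basic}, the process $\log\Ec$ has bounded coefficients, so \eqref{eq:logu} also holds with $\Ec$ in place of $u$.

Let $s=u/\sqrt\Ec$, which is at most $\sqrt{2/\mu}$. We claim that there is $s_0>0$ such that every configuration with $\Ec<\delta_1$ and $0<s\le s_0$ is tight. Indeed, $\Ec\le\frac L2(|m|^2+Ns^2\Ec)$. For small $s$ this gives $|m|^2\ge\Ec/L$, and hence $|\nabla g(m)|\ge c\sqrt\Ec$. On the ball $B$ of Lemma~\ref{lem:tight} we have $|\nabla g-\nabla g(m)|\le Cs\sqrt\Ec$ and $\osc_Bg\le Cs\Ec$. Since $g(m)\le\Ec<\delta/4$, we also have $f=g$ on $B$ for small $s$. The claim follows.

Consider one step, started from a configuration with $\Ec_0<\delta_1$. Its length is $\bar\tau=\tau$ if $s\le s_0$, and $\bar\tau=1$ otherwise. For $\theta\in(0,1]$ put
\[
D=\Big(1+\frac\theta2\Big)\log\frac{\Ec_{\bar\tau\wedge\zeta}}{\Ec_0}-\theta\log\frac{u_{\bar\tau}}{u_0}-\one_{\{\zeta\le\bar\tau\}}.
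\]
Then $\E D^2\le C$. By \eqref{eq:lyap} and $\log y\le y-1$,
\[
\E\log\frac{\Ec_{\bar\tau\wedge\zeta}}{\Ec_0}\le-\frac\kappa{\Ec_0}\,\E\int_0^{\bar\tau\wedge\zeta}u_t^2\,dt\le0.
\]
If $s\le s_0$, Lemma~\ref{lem:tight} gives $\E D\le-\theta$. If $s>s_0$, there are two possibilities. Either $\Pb(\zeta\le1)\ge\frac12$, or by \eqref{eq:stay} the event that $\zeta>1$ and $u\ge c_Nu_0$ on $[0,1]$ has probability at least $\frac14$. Hence
\[
\E D\le-\min\{\tfrac12,\tfrac14\kappa c_N^2s_0^2\}+C\theta.
\]
We fix $\theta$ so small that $\E D\le-c$ in all cases.

Iterate this step, obtaining times $\tau_n\in[n,nT]$ and variables $D_n$. For steps that begin at or after $\zeta$, take length one and $D_n=-1$. The strong law for martingale differences gives $\limsup n^{-1}\sum_{j<n}D_j\le-c$ almost surely. On $\{\zeta=\infty\}$ the sum equals $V_{\tau_n}-V_0$, where
\[
V=\log\Ec-\theta\log s\ge\log\Ec-C.
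\]
So $\limsup n^{-1}\log\Ec_{\tau_n}\le-c$ on this event. The oscillation of $\log\Ec$ on $[\tau_n,\tau_{n+1}]$ has a bounded second moment, and it is therefore $o(n)$ almost surely by the Borel--Cantelli lemma. The claim follows with $2\gamma=c/T$.
\end{proof}

Once $\Ec_t\to0$ is known, the dependence of the rate on $\alpha$ disappears. To see this, apply Proposition~\ref{prop:local} from every integer time, with $\delta_1=\min\{\delta/4,1/(1+\alpha)\}$. Almost surely on $\{\Ec_t\to0\}$ we obtain
\begin{equation}\label{eq:rate}
\limsup_{t\to\infty}\frac1t\log\max_i|X^i_t-x_*|\le-\gamma,\qquad\gamma=\gamma(d,\lambda,\sigma,\mu,L,N)>0.
\end{equation}

\begin{theorem}\label{thm:convex}
Let $d\ge2$ and $N\ge N_0$. Let $f\in C^2(\rr^d)$ satisfy $\mu I\le\nabla^2f\le LI$, and assume \eqref{eq:noise}. For every $\alpha\ge0$ and every initial configuration that is not a consensus, the system with the sharp switch satisfies \eqref{eq:rate} almost surely.
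\end{theorem}

\begin{proof}
Take $g=f$ and $\delta=\infty$. By Lemma~\ref{lem:lyap}, $\Ec$ is a nonnegative supermartingale, so $\Pb(\zeta<\infty)\le\Ec_0/\delta_1$. Letting $\delta_1\to\infty$ in Proposition~\ref{prop:local} shows that $\Ec_t\to0$ almost surely.
\end{proof}

\begin{remark}\label{rem:two}
The theorem is false for $N=2$. Let $Z=X^1-X^2$. By strict convexity the worse agent is active. It has at most half of the total weight, so its distance from $v$ is at least $|Z|/2$. Hence $\Lc|Z|^2\le-(\lambda-2d\sigma^2)|Z|^2$, which implies $\E\sup_t|m_t-m_0|^2\le C|Z_0|^2$. Two agents that start close together and far from $x_*$ therefore miss it with probability close to one.
\end{remark}

\subsection{The nonconvex case}
The weight parameter is needed only to select the right basin.

\begin{theorem}\label{thm:global}
Let $d\ge2$, and let $f$ be locally Lipschitz with $\inf_{|x-x_*|\ge r}f>f(x_*)$ for every $r>0$. Suppose that $f$ is $C^2$ near $x_*$, that the eigenvalues of $\nabla^2f(x_*)$ lie in $(\mu,L)$, and that \eqref{eq:noise} holds. Let the $X^i_0$ be independent with a common law $\varrho_0$ that has no atoms, has a finite fourth moment, and contains $x_*$ in its support.

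Then there are $\alpha_0$ and $C$ such that, for all $\alpha\ge\alpha_0$ and all $N\ge N_0$, the system with the sharp switch satisfies \eqref{eq:rate} with probability at least $1-C/N$.
\end{theorem}

\begin{proof}
In this proof no constant depends on $N$ or $\alpha$. Let $P$ be the second-order Taylor polynomial of $f$ at $x_*=0$. Let $\chi_0$ be a smooth cutoff that equals one near $0$. For small $r_0$, the function $g=P+\chi_0(\cdot/r_0)(f-P)$ has its Hessian between $\mu I$ and $LI$. Then \eqref{eq:g} holds for some small $\delta>0$.

\emph{Step 1: entering the basin.} Let $r>0$ satisfy $Lr^2<\delta$, and let $\zeta_0=\inf\{t:|v_t|\ge r\}$. If $|v|\le r$, every agent with $|x|\ge10r\sqrt{L/\mu}$ is active. For such an agent, \eqref{eq:noise} gives
\[
\Lc_x|x|^2\le(-1.8\lambda+2.42\,d\sigma^2)|x|^2\le-\tfrac\lambda2|x|^2.
\]
Hence $\Lc_x|x|^2\le-\frac\lambda2(|x|^2-C_1r^2)$ for all $x$, with $C_1$ independent of $r$. Put $K_0=1+\int|x|^2d\varrho_0$. Fix $r$ and $T_0$ such that $C_1r^2$ and $K_0e^{-\lambda T_0/2}$ are both at most $\delta/(12L)$.

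Next choose $r'>0$ with $\Delta_0:=\inf_{|x|\ge r/2}f-\max_{|x|\le r'}f>0$. Let $\psi=p_+^3$, where $p=1-|x|^2/r'^2$. On $\{p>0\}$, write $a=|x|/r'$ and $b=|x-v|/r'$. Young's inequality gives
\[
\Lc_x\psi\ge\sigma^2b^2(24a^2p-6dp^2)-6\lambda abp^2\ge6\sigma^2b^2p\,(2a^2-dp)-\frac{3\lambda^2}{4\sigma^2}p^3.
\]
The factor $2a^2-dp$ is negative only when $p>2/(d+2)$, and $b\le1+r/r'$ when $|v|\le r$. Thus $\Lc_x\psi\ge-C_2\psi$ for $|v|\le r$. Also $\int\psi\,d\varrho_0>0$.

Up to time $T_0\wedge\zeta_0$, each agent has a bounded fourth moment, by Gronwall's lemma. So the martingale parts of $e^{\lambda t/2}\av{|X^i_t|^2}$ and $e^{C_2t}\av{\psi(X^i_t)}$ have variance at most $C/N$. The same bound holds for the variance of their initial values. By the inequalities of Chebyshev and Doob, outside an event of probability $C/N$ we have, for all $t\le T_0\wedge\zeta_0$,
\begin{equation}\label{eq:phase1}
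\av{|X^i_t|^2}\le K_0e^{-\lambda t/2}+\frac\delta{6L},\qquad\av{\psi(X^i_t)}\ge c.
\end{equation}
Splitting the weighted average at $|x|=r/2$ then gives
\[
|v_t|\le\frac r2+e^{-\alpha\Delta_0}\,\frac{\av{|X^i_t|}}{\av{\psi(X^i_t)}}<r
\]
for $\alpha\ge\alpha_0$, with a suitable $\alpha_0$. Hence $\zeta_0>T_0$, and \eqref{eq:phase1} yields $\Ec_{T_0}\le\delta/8$. We have shown that $A_0=\{\zeta_0>T_0,\ \Ec_{T_0}\le\delta/8\}$ has probability at least $1-C/N$. Moreover $\E[\av{g(X^i_{T_0})^2};A_0]\le C$.

\emph{Step 2: staying in the basin.} On $A_0$, let $\zeta$ be the first time after $T_0$ at which $\Ec=\delta/4$. We use \eqref{eq:sc}, the bound $|\nabla g|^2\le2Lg$, and the fact that inactive agents have $g^i<\delta$. On $[T_0,\zeta)$ they give
\[
\Lc\av{(g^i)^2}\le-\kappa'\av{g^i|X^i-v|^2}+\lambda\mu\delta\av{|X^i-v|^2},\qquad\kappa'=\lambda\mu-2(d+2)\sigma^2L>0.
\]
Adding $\lambda\mu\delta/\kappa$ times \eqref{eq:lyap} cancels the last term. Therefore
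\[
\E\Big[\int_{T_0}^\zeta\av{g^i|X^i-v|^2}\,dt\,;A_0\Big]\le C.
\]
The quadratic variation of $\Ec$ grows at rate at most $4\sigma^2LN^{-1}\av{g^i|X^i-v|^2}$. So the martingale part of $\Ec$ on $[T_0,\zeta)$ has second moment at most $C/N$. Since $\Lc\Ec\le0$, this martingale must rise by $\delta/8$ for $\zeta$ to be finite. Doob's inequality gives $\Pb(A_0\cap\{\zeta<\infty\})\le C/N$.

Almost surely $u_0>0$, and hence $u_{T_0}>0$. On $A_0\cap\{\zeta=\infty\}$, Proposition~\ref{prop:local} gives $\Ec_t\to0$, and \eqref{eq:rate} follows.
\end{proof}

\begin{remark}
The Rastrigin function of \cite{PTTM} has a scalar Hessian at its minimizer, so Theorem~\ref{thm:global} applies to it whenever $\lambda>2(d+2)\sigma^2$. The Ackley function is not differentiable at its minimizer and is not covered.
\end{remark}

\section{Conclusion}\label{sec:end}

For small noise, the sharp and the regularized switch lead to opposite outcomes. On a smooth strongly convex function, a swarm of fixed size $N\ge N_0$ converges to the minimizer with probability one under the sharp switch. Under $H^\epsilon$ it does so with probability zero, for every $\epsilon>0$. The discontinuity lets the swarm distinguish a slope from a minimum at arbitrarily small scales, so that $\alpha$ no longer limits the accuracy.

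Our proof gives no useful values for $N_0$ or $\gamma$, and we do not claim that \eqref{eq:noise} is sharp. We have not treated $d=1$, where the test function of Lemma~\ref{lem:test} is unavailable. The time-discrete scheme and the size of the error for small $\epsilon>0$ are also left open.

\end{document}
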